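# Constant, Logarithmic or Polynomial: Checking Existential Least- or Greatest-Fixpoint Properties with a Reachability Black Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal properties are often checked by calling a reachability tool on refinements of a system. We ask which properties can be checked with few calls. The system is finite, has $N$ states, and its transitions are accessible only through the tool. Each call may compose the system with a monitor, and returns a whole forward or backward reachability set. The checker may be randomized and may compute without limit. We consider all properties built from propositions, conjunction, disjunction, **EX**, and either only least or only greatest fixpoints. With monitors of a sufficiently large constant size, each such property needs $O(1)$ calls, $\Theta(\log N)$ calls, or $\Omega(N^{1/3})$ calls, and it is decidable which. In the third case, polylogarithmically many calls require monitors with $N/\mathrm{polylog}\,N$ states, almost enough to read the whole transition relation. In this model, the black-box approach is thus efficient for CTL but cannot be made efficient for reachability games or the $\mu$-calculus.

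**Keywords:** counter systems, reachability, $\mu$-calculus, query complexity.

## 1 Introduction

A counter system has finitely many control states and finitely many integer counters, which its transitions test and update. Reachability tools for such systems are much better developed than tools for general temporal properties. Acharya, Vasanta Lakshmi and Komondoor [1] therefore proposed to use reachability analysis as a black box. Their checker strengthens the guards of the system, asks for backward reachability sets, and combines the answers. It needs one query for an "until" property and an iteration for a "globally" property.

Their work raises the question of how far this method can go. Which properties reduce efficiently to reachability, and how many queries do they need? We answer this for a large class of fixpoint properties over finite state spaces, such as those of counter systems with bounded counters.

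### 1.1 Problem statement

**Systems and calls.** The checker knows the $N$ states of the system and the propositions that hold in each. It learns about the transitions only by making *calls*. In a call it may restrict the transitions in any way and attach a monitor with $K$ states. It receives the entire forward or backward reachability set of a target of its choice. The guard refinements of [1] have $K=1$. The state-recording translation of liveness to safety [2] has $K=\Theta(N)$.

A state is described by about $\log N$ bits. So $O(\log N)$ calls is linear in the size of a state, whereas $N^{1/3}$ calls is exponential.

**Properties.** We consider systems of fixpoint equations whose only modality is **EX**. The following three are our running examples.

| Property | Equations | Solution taken | Calls for constant $K$ |
|---|---|---|---|
| until | $X=\phi_2\vee(\phi_1\wedge\mathbf{EX}\,X)$ | least | $O(1)$ |
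| globally | $X=\phi\wedge\mathbf{EX}\,X$ | greatest | $\Theta(\log N)$ |
| game | $X=\mathit{goal}\vee(\mathit{fork}\wedge\mathbf{EX}\,Y\wedge\mathbf{EX}\,Z)$, $\;Y=\mathit{left}\wedge\mathbf{EX}\,X$, $\;Z=\mathit{right}\wedge\mathbf{EX}\,X$ | least | $\Omega(N^{1/3})$ |

Our main theorem says that every property in the class behaves like one of these three.

### 1.2 "Globally" properties

Solving **EG** amounts to detecting cycles, and random sampling does this in logarithmically many calls. For the lower bound we hide one reversed transition in a random linear order. We show that each call multiplies the chance of noticing it by at most about $2K+1$.

### 1.3 Game properties

A single call can follow a path through the whole system, so a long chain of dependencies is not an obstacle in itself. The obstacle is that a path takes only one branch of a fork. We hide a chain of forks, each of which needs both of its branches. Either branch alone looks like random noise. As a result, each call is likely to advance only one link along the chain.

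### 1.4 Contributions

- We prove a decidable trichotomy for existential properties with one kind of fixpoint (Theorem 11). It also covers their negations, which are universal properties.
- We prove that solving reachability games with $r$ calls and $K$ monitor states requires $Kr^3=\Omega(N)$ (Theorem 5 and Corollary 12). This separates the $\mu$-calculus from CTL exponentially in the number of calls.
- We determine the trade-off for cycle detection. With $r\le\log N$ calls, the number of monitor states needed is $N^{1/r}$ up to a factor $O(\log N)$ (Theorems 2 and 3).
- The authors of [1] observe that reachability in exactly $k$ steps is harder for existing tools than plain reachability. We show that in our model it is as hard as reading the whole system (Theorem 6).

Section 2 gives the definitions. Sections 3 and 4 treat global and game properties. Section 5 gives an algorithm for properties that cannot express the game, and Section 6 proves the trichotomy. Section 7 discusses related work. The sampling algorithms are analysed in Appendix A.

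## 2 Notation and Terminology

Logarithms have base 2, and $[K]=\{1,\dots,K\}$.

### 2.1 Systems and calls

A *system* is a triple $M=(V,E,\ell)$. Here $V$ is a set of $N$ states, $E\subseteq V\times V$ is the set of transitions, and $\ell:V\to\Sigma$ assigns labels from a fixed finite set. A label records which propositions hold. Every system can be written as a finitely branching Presburger counter system, because finite relations are Presburger-definable.

**Definition 2.1 (Call).** A *call with $K$ monitor states* consists of a relation $\rho$ on $V\times[K]$, a target $T\subseteq V\times[K]$, and a direction. Elements of $V\times[K]$ are called *nodes*. There is a *step* from $(s,k)$ to $(s',k')$ if $(s,s')\in E$ and $\rho$ relates the two nodes.

The answer to a *backward* call is the set of nodes that reach $T$ in one or more steps. The answer to a *forward* call is the set of nodes reached from $T$ in one or more steps. A call is *plain* if $K=1$.

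One plain call gives the backward reachability set $\mathit{pre}^*(T)$, by adding $T$ to the answer. One plain call also gives the predecessor set $\mathit{pre}(T)$, by permitting only steps into $T$. A call with $K$ monitor states can run $K$ plain backward calls side by side. Hence $\lceil N/K\rceil$ calls reveal all of $E$.

In Section 4, transitions are coloured red or blue, and $\rho$ may depend on the colour.

An *$(r,K)$-algorithm* knows $V$ and $\ell$, and makes at most $r\ge1$ adaptive calls with $K$ monitor states. It may toss coins and compute arbitrarily. On every system it must be correct with probability at least $2/3$. An algorithm for $N$ states also handles fewer states, by padding with isolated ones.

**Lemma 1.** *Let $(M,M')$ be a random pair of systems with the same states and labels, whose correct outputs always differ. If an $(r,K)$-algorithm exists, then some deterministic strategy for making $r$ calls with $K$ monitor states receives different answer sequences on $M$ and $M'$ with probability at least $1/3$.*

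*Proof.* Run the algorithm on both systems with the same coins. Both runs are correct with probability at least $1/3$, and in that case their answer sequences differ. Fix the coins by averaging. ∎

### 2.2 Existential properties

**Definition 2.2 (Existential property).** An *existential $\sigma$-property*, for $\sigma\in\{\mu,\nu\}$, consists of a finite set $Q$, an element $q_0\in Q$, and a set of rules $\Delta\subseteq Q\times\Sigma\times2^Q$. It denotes the component $X_{q_0}$ of the least (for $\mu$) or greatest (for $\nu$) solution of
$$X_q=\bigvee_{(q,a,R)\in\Delta}\Big(a\wedge\bigwedge_{q'\in R}\mathbf{EX}\,X_{q'}\Big),\qquad q\in Q.$$

This is the usual equational normal form for formulas built from propositions, negated propositions, $\wedge$, $\vee$, **EX**, and fixpoints of one kind. To *solve* a property is to output the set of states that satisfy it.

For $h\subseteq Q$, let $f_a(h)$ be the set of $q$ that have a rule $(q,a,R)$ with $R\subseteq h$. The equations can then be written as
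$$\mathit{val}(s)=f_{\ell(s)}\Big(\bigcup_{(s,s')\in E}\mathit{val}(s')\Big).\tag{1}$$
We call $\mathit{val}(s)$ the *value* of $s$. The state satisfies the property iff $q_0\in\mathit{val}(s)$. We write $\mathit{low}$ for the least solution of (1), whatever $\sigma$ is. An assignment that satisfies (1) with $\subseteq$ in place of $=$ is a *post-fixpoint*. Every post-fixpoint lies below the greatest solution.

### 2.3 Terms and gadgets

*Terms* are built from variables, the constant $\emptyset$, union, and the maps $f_a$. They denote monotone functions on $2^Q$.

When $\sigma=\nu$ we allow one more constant, $\top$. It is the union of the values in the *complete system*, which has one state per label and all transitions. Every value in every system is contained in $\top$, because $a\mapsto\bigcup_{\ell(s)=a}\mathit{val}(s)$ is a post-fixpoint in the complete system.

Let $H$ be the set of values of terms without variables. Elements of $H$ may thus be used as constants. Write $x\preceq y$ if
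$$q_0\in c(x)\implies q_0\in c(y)\quad\text{for every unary term }c.$$
This is a preorder that contains $\subseteq$. On $H$ it is preserved by unions and by the maps $f_a$, as one sees by composing terms and changing one argument at a time.

**Definition 2.3 (Gadgets).**

- A *conjunction gadget* consists of elements $x\subseteq y$ of $H$ with $y\not\preceq x$, and a binary term $p$ such that
$$p(y,y)=y,\qquad p(x,y)=p(y,x)=p(x,x)=x.$$
- When $\sigma=\nu$, a *cycle gadget* is a unary term $p$ of the form $f_a(\cdots)$ whose greatest and least fixpoints in $2^Q$ satisfy $\operatorname{gfp}p\not\preceq\operatorname{lfp}p$. A $\mu$-property has no cycle gadget.

The game example has the conjunction gadget $x=\emptyset$, $y=\{X\}$, $p(z_1,z_2)=f_{\mathit{fork}}(f_{\mathit{left}}(z_1)\cup f_{\mathit{right}}(z_2))$. The "globally" example has the cycle gadget $f_a(z)$, for any label $a$ that satisfies $\phi$.

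A recursive conjunction in the equations need not give a conjunction gadget. For instance, $\nu X.(\mathbf{EX}\,X\wedge\mathbf{EX}\,\mathbf{EX}\,X)$ is just $\mathbf{EG}\,\mathit{true}$.

## 3 Global Properties

As in [1], we first restrict the system to transitions that leave $\phi$-states. Solving $\mathbf{EG}\,\phi$ then means finding the states that can reach a cycle.

### 3.1 Approach

No cycle leaves a backward reachability set, so transitions that leave such a set can be discarded. Algorithm 1 does this for random targets. Each state adjusts its sampling rate according to whether it reached the last target. Discarding is implemented through the relation $\rho$ of later calls.

> **Algorithm 1.**
> 1. Set $\lambda(s)\gets1$ for every state $s$.
> 2. Repeat the following $O(\log(N/\delta))$ times.
>    - Put each state $s$ into $S$ independently with probability $2^{-\lambda(s)}$.
>    - Compute $B=\mathit{pre}^*(S)$ using the remaining transitions. Discard the transitions that leave $B$.
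>    - For $s\in B$, increase $\lambda(s)$ by 1. For $s\notin B$, set $\lambda(s)\gets\max(1,\lambda(s)-1)$.
> 3. Let $D$ be the set of states that still have an outgoing transition. Return $\mathit{pre}^*(D)$, computed with no transitions discarded.

**Theorem 2.** *Let $N\ge2$ and $0<\delta\le1/3$. The following can be done with error probability at most $\delta$.*

1. *The property $\mathbf{EG}\,\phi$ can be solved with $O(\log(N/\delta))$ plain calls.*
2. *For $1\le r\le\log N$, the existence of a cycle can be decided with $r$ calls and $O(N^{1/r}\log(N/\delta))$ monitor states. One further plain call gives all states that reach a cycle.*

The intuition is as follows. Suppose the part reachable from $s$ is acyclic and contains exactly one sampled state. Then everything after that state in a topological order is cut off from $s$. The detailed proof is in Appendix A.

### 3.2 Optimality

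**Theorem 3.** *If an $(r,K)$-algorithm decides whether a system with $N\ge2$ states has a cycle, then $(2K+1)^r\ge N/3$.*

*Proof.* For an ordering $\pi=(\pi_1,\dots,\pi_N)$ of $V$, let $E_\pi$ contain the transitions from each state to all earlier states. For $i<N$, let $\pi^i$ be $\pi$ with positions $i$ and $i+1$ exchanged. Put
$$E_{\pi,i}=E_\pi\cup E_{\pi^i}=E_\pi\cup\{(\pi_i,\pi_{i+1})\}.$$
Then $E_\pi$ is acyclic and $E_{\pi,i}$ has a cycle.

The *row* of a state $v$ in an answer is the set of $k$ such that $(v,k)$ is in the answer. We need two facts about a fixed call. We prove them for backward calls. The forward case follows by reversing the orderings.

(a) *As $v$ moves through the ordering, with the order of the other states fixed, its row changes at most $K$ times.* The rows of the states before $v$ do not depend on $v$ or on later states. The row of $v$ is a union of contributions from the states before it. So it can only grow as $v$ moves later.

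(b) *Let $v=\pi_i$ and $u=\pi_{i+1}$. If both have the same rows under $E_\pi$ as under $E_{\pi^i}$, then the answers on $E_\pi$, $E_{\pi^i}$ and $E_{\pi,i}$ are equal.* Let $A$ be the answer on $E_\pi$. Suppose that adding $(v,u)$ creates a step from $(v,k)$ to a node $(u,k')\in A\cup T$. This step also exists under $E_{\pi^i}$, where $u$ has the same row. So $k$ is in the row of $v$ there, and hence $(v,k)\in A$. Thus adding $(v,u)$ leaves the answer unchanged. The same argument applies with $\pi$ and $\pi^i$ exchanged.

Now fix a deterministic strategy. Let $D_j$ be the set of pairs $(\pi,i)$ for which the first $j$ answers are not the same on all three of $E_\pi$, $E_{\pi^i}$ and $E_{\pi,i}$. Thus $D_0=\emptyset$.

Consider a pair in $D_j\setminus D_{j-1}$. The $j$th call is the same on its three systems. By (b), the row of $\pi_i$ or of $\pi_{i+1}$ differs between $E_\pi$ and $E_{\pi^i}$. The involution $(\pi,i)\mapsto(\pi^i,i)$ preserves $D_j\setminus D_{j-1}$ and exchanges these two possibilities. So for at least half of these pairs, the row of $\pi_i$ differs.

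Partition all pairs into $N!$ *lines*, by fixing the state $v=\pi_i$ and the order of the other states. The $N-1$ pairs of a line link the $N$ successive positions of $v$. If $c$ of them belong to $D_{j-1}$, they cut these positions into $c+1$ intervals. Within each interval the first $j-1$ answers are constant, and so is the $j$th call. By (a), the row of $v$ changes at most $K$ times within each interval. Summing over all lines gives
$$|D_j\setminus D_{j-1}|\le2K\,(|D_{j-1}|+N!).$$
Hence $|D_r|+N!\le(2K+1)^rN!$.

Apply Lemma 1 to $(E_\pi,E_{\pi,i})$ for a uniformly random pair $(\pi,i)$. It gives a strategy with $|D_r|\ge N!\,(N-1)/3$, and the theorem follows. ∎

## 4 Game Properties

In this section transitions are red or blue, and one state is the goal. The *winning* states form the least set that contains the goal and every state with both a red and a blue transition into the set. Section 6 transfers the lower bound to ordinary systems.

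### 4.1 Answering a call lazily

Suppose the unknown transitions of a system are grouped into *cells*, each consisting of two possible transitions. To *inspect* a cell is to learn which of them are present.

**Lemma 4.** *Suppose some cells have already been inspected. There is a deterministic procedure that answers a call with $K$ monitor states by inspecting further cells, with the following properties.*

1. *Its result is correct for every system that agrees with all inspections.*
2. *Suppose the uninspected cells are independent, and each of their transitions is present with probability at least $1/2$. Then the expected number of new inspections is at most $2KN$.*

*Proof.* For a backward call, start with $A=\emptyset$. Look for a possible transition, not known to be absent, that would give a step from a node $z\notin A$ to a node in $A\cup T$. Take the first such choice in a fixed order, and inspect the cell if necessary. If the transition is present, add $z$ to $A$. Repeat until no choice remains.

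Every node added reaches $T$ through transitions known to be present. At the end, no step can enter $A\cup T$ from outside $A$. This proves the first property.

Each new inspection adds a node with conditional probability at least $1/2$, and at most $KN$ nodes are added. This proves the second property. Forward calls are symmetric. ∎

### 4.2 The lower bound

**Theorem 5.** *If an $(r,K)$-algorithm decides whether a given set of states contains a winning state, in all acyclic coloured systems with $N$ states, then $N\le120\,Kr^3$.*

We first give the intuition. The $t$th call may be aimed at the $t$th link of a hidden chain, and may find it. However, its answer is the union of two answers, one for each colour of that link. Each of these, taken alone, is independent of where the link lies. So neither is likely to depend on any later link.

*Proof.* Put $L=r+1$ and $w=\lfloor N/(r+2)\rfloor$. The claim is immediate if $w=0$, so assume $w\ge1$.

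*The systems.* There are $N'=(r+2)w$ states $(l,j)$, with $0\le l\le L$ and $j\in[w]$. The goal is $(0,1)$. For each state in a layer $l\ge1$ and each state in layer $l-1$ there is a cell. It consists of the red and the blue transition from the former to the latter.

Let $\chi$ choose one colour in each cell, independently and uniformly. Let $j_0=1$, and choose $j_1,\dots,j_L\in[w]$ uniformly, independently of each other and of $\chi$. Let $c_l$ be the cell from $(l,j_l)$ to $(l-1,j_{l-1})$. The system $G_t$ has both transitions in the cells $c_1,\dots,c_t$. In every other cell it has only the transition chosen by $\chi$.

By induction on the layer, the winning states of $G_t$ are exactly $(0,j_0),\dots,(t,j_t)$. So layer $L$ contains a winning state in $G_{r+1}$ but not in $G_r$. We show that a deterministic strategy rarely distinguishes these two systems.

*A simulation.* We generate answers $A_1,\dots,A_r$ in stages. The *history* before stage $t$ consists of

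- the indices $j_1,\dots,j_{t-1}$;
- a set $S_{t-1}$ of inspected cells, with their colours under $\chi$;
- the answers $A_1,\dots,A_{t-1}$.

Initially $S_0=\emptyset$. In stage $t$, take the call that the strategy makes after these answers, or an arbitrary call if none is defined.

If $c_t\notin S_{t-1}$, let $G'_{t-1}$ be $G_{t-1}$ with the colour in $c_t$ switched. Otherwise let $G'_{t-1}=G_{t-1}$. Run the procedure of Lemma 4 separately on $G_{t-1}$ and on $G'_{t-1}$, each time starting from $S_{t-1}$. Let $P_t$ and $P'_t$ be the sets of cells newly inspected in the two runs. Let $A_t$ be the union of the two results, and put $S_t=S_{t-1}\cup P_t\cup P'_t$.

Stage $t$ *fails* if $P_t\cup P'_t$ contains a cell $c_l$ with $l>t$.

*Failure is unlikely.* The history before stage $t$ is obtained by looking at $j_1,\dots,j_{t-1}$ and, adaptively, at the entries of $\chi$ in $S_{t-1}$. Condition on this history. The other entries of $\chi$ and the indices $j_t,\dots,j_L$ remain independent and uniform.

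Switching one uninspected entry preserves the uniform distribution. Hence each of $G_{t-1}$ and $G'_{t-1}$, taken alone, is independent of $(j_t,\dots,j_L)$ and satisfies the hypothesis of Lemma 4(2). So each of $P_t$ and $P'_t$ is independent of these indices and has expected size at most $2KN'$.

For $l>t$, the cell $c_l$ is determined by these indices, and is uniform among the $w^2$ cells between layers $l$ and $l-1$. Therefore stage $t$ fails with probability at most $4KN'/w^2$. Some stage fails with probability at most
$$4rKN'/w^2=4r(r+2)K/w.\tag{2}$$

*Without failure, the answers agree.* Suppose no stage fails, so that $c_l\notin S_t$ whenever $l>t$. Let $F$ be either $G_r$ or $G_{r+1}$. We show by induction on $t\le r$ that the strategy receives $A_t$ as its $t$th answer on $F$. By the induction hypothesis, its $t$th call is the one used in stage $t$.

Let $F^{\mathrm{red}}$ and $F^{\mathrm{blue}}$ be obtained from $F$ by keeping only the indicated transition of $c_t$. A path crosses between layers $t$ and $t-1$ at most once, so it cannot use both transitions of $c_t$. The answer on $F$ is therefore the union of the answers on $F^{\mathrm{red}}$ and $F^{\mathrm{blue}}$.

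Since $c_t\notin S_{t-1}$, the systems $G_{t-1}$ and $G'_{t-1}$ have opposite colours in $c_t$. They agree with $F^{\mathrm{red}}$ and $F^{\mathrm{blue}}$, in some order, outside the cells $c_{t+1},\dots,c_L$. None of these cells is in $S_t$. By Lemma 4(1), the answer on $F$ is $A_t$.

*Conclusion.* By Lemma 1, the bound (2) is at least $1/3$. Thus $w\le12r(r+2)K$, and $N<(r+2)(w+1)\le120\,Kr^3$. ∎

### 4.3 Reachability in exactly $k$ steps

The under-approximating component of [1] uses the set $\mathit{pre}^k(T)$ of states that reach $T$ in exactly $k$ steps. Lemma 4 also determines the cost of this operation.

**Theorem 6.** *An $(r,K)$-algorithm that decides whether $s\in\mathit{pre}^k(T)$, for given $s$, $T$ and $k\le N$, has $rK=\Omega(N)$.*

*Proof.* Let $w=\lfloor N/3\rfloor$, and take states $x_i,y_i,z_i$ for $i\in[w]$. Include the fixed paths $x_1\to\dots\to x_w$ and $z_1\to\dots\to z_w$. Cell $(i,j)$ consists of the transitions $x_i\to y_j$ and $y_j\to z_i$.

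A path from $x_1$ to $z_w$ through $x_i\to y_j\to z_{i'}$ has length $w+1+i-i'$. So a path of length exactly $w+1$ exists iff some cell has both its transitions.

Let $M$ have one independently and uniformly chosen transition per cell. Let $M'$ add the missing transition in a uniformly chosen cell. By Lemma 4, answering $r$ calls on $M$ inspects at most $6rKw$ cells in expectation. The chosen cell is among them with probability at most $6rK/w$. Otherwise the answers on $M$ and $M'$ agree. Lemma 1 gives $rK\ge w/18$. ∎

## 5 Algorithm for Properties without a Conjunction Gadget

We now show that conjunction gadgets are the only obstacle to an efficient algorithm. Fix an existential property, and put $k_0=|H|\cdot2^{|H|}$.

### 5.1 Approach

The algorithm computes under-approximations $U_k$ of the values. In each round it follows one branch of a witness by a reachability call, and uses the previous approximation for all other branches.

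> **Algorithm 2**, with mode *finite* or *infinite*.
> 1. Set $U_0(s)\gets\emptyset$ for every $s$.
> 2. For $k=1,\dots,k_0$, do the following.
>    - Compute $O_k(s)=\bigcup_{(s,s')\in E}U_{k-1}(s')$ for every $s$.
>    - Take $H$ as the set of monitor states. Permit a step from $(s,h)$ to $(s',h')$ if $h\subseteq f_{\ell(s)}(O_k(s)\cup h')$. Make $(s,h)$ a target if $h\subseteq f_{\ell(s)}(O_k(s))$.
>    - Call a node *good* if it reaches a target in zero or more steps. In infinite mode, also call it good if it reaches a cycle.
>    - Set $U_k(s)\gets\bigcup\{h:(s,h)\text{ is good}\}$.
> 3. Return $\{s:q_0\in U_{k_0}(s)\}$.

The sets $O_k$ take $|Q|$ plain calls, and reachability of the targets takes one call. In infinite mode we also run Algorithm 1 on the graph of nodes and steps. Each of its plain calls is a call on $M$ with $|H|$ monitor states.

### 5.2 Minimal witnesses

We consider finite rooted trees labelled by $\Sigma$. When $\sigma=\nu$, some leaves may be marked *open*. An open leaf labelled $a$ has value $f_a(\top)$. Any other vertex labelled $a$ has value $f_a(h)$, where $h$ is the union of the values of its children. All these values lie in $H$.

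A tree is a *witness* if the value of its root contains $q_0$. A witness is *minimal* if deleting any leaf other than the root destroys this.

No tree has rank 0. A tree has *rank at most $k$* if it has a root-to-leaf path, called its *spine*, such that all subtrees hanging off the spine have rank at most $k-1$. This is the Strahler number of the tree.

**Lemma 7.** *If there is no conjunction gadget, then every minimal witness has rank at most $k_0$.*

For least fixpoints, this corresponds to a result of Lutz and Sabellek [3]. We give a short direct proof that also covers open leaves.

*Proof.* We may assume that the witness has more than one vertex. For a vertex $v$, let $y(v)$ be its value. Let $S(v)$ be the set of values that $v$ can take when one leaf of its subtree is deleted. Deleting $v$ itself counts as giving $\emptyset$. The set $S(v)$ is nonempty. By monotonicity and minimality, its members are proper subsets of $y(v)$. Call $(y(v),S(v))$ the *type* of $v$. There are at most $k_0$ types.

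Suppose that no vertex has two incomparable descendants of its own type. Then the vertices of the root's type lie on one root-to-leaf path, and the subtrees hanging off this path use fewer types. By induction on the number of types, the rank is at most $k_0$.

Otherwise, let $v$ and its incomparable descendants $v_1,v_2$ all have type $(y,S)$. We construct a conjunction gadget.

In the subtree at $v$, replace the subtrees at $v_1$ and $v_2$ by variables. This gives a binary term $t$ with $t(y,y)=y$. The maps $\alpha(z)=t(z,y)$ and $\beta(z)=t(y,z)$ fix $y$ and send $S$ into $S$.

Among all compositions of $\alpha$ and $\beta$, choose $e$ so that $I=e(S)$ has the fewest elements. Both $e\alpha$ and $e\beta$ send $I$ into $I$. By the choice of $e$, they are permutations of $I$. Choose $m\ge1$ such that their $m$th powers are the identity on $I$. Choose $x\in I$, and define
$$p(z_1,z_2)=x\cup e\Big(t\big((e\alpha)^{m-1}(z_1),\,(e\beta)^{m-1}(z_2)\big)\Big).$$
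Then $p(y,y)=y$ and $p(x,y)=x\cup(e\alpha)^m(x)=x$. Likewise $p(y,x)=x$. Monotonicity gives $p(x,x)=x$.

Finally, let $c$ be the unary term obtained from the whole witness by replacing the subtree at $v$ by a variable. Then $q_0\in c(y)$. Since $x\in S$, minimality gives $q_0\notin c(x)$. So $y\not\preceq x$, and $(x,y,p)$ is a conjunction gadget. ∎

### 5.3 Correctness

**Theorem 8.** *Suppose there is no conjunction gadget. In finite mode, Algorithm 2 returns $\{s:q_0\in\mathit{low}(s)\}$. If $\sigma=\nu$, then in infinite mode it returns $\{s:q_0\in\mathit{val}(s)\}$, provided the runs of Algorithm 1 are correct.*

*Proof. Soundness.* We use induction on $k$. In finite mode, induction backwards along a path to a target shows that $h\subseteq\mathit{low}(s)$ for every good node $(s,h)$. In infinite mode, every good node is a target or has a step to a good node. Given $U_{k-1}\subseteq\mathit{val}$, it follows that $\mathit{val}\cup U_k$ is a post-fixpoint. Hence $U_k\subseteq\mathit{val}$.

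*Completeness.* A tree *maps to* $s$ if some label-preserving map sends its root to $s$ and its edges to transitions. Let $d=N|H|$ be the number of nodes. We prove the following claim by induction on $k$.

> Suppose a tree of rank at most $k$ maps to $s$. In finite mode, suppose it has no open leaves. In infinite mode, suppose its open leaves have depth at least $kd$. Then the value of its root is contained in $U_k(s)$.

The case $k=0$ is vacuous. For $k\ge1$, associate with each vertex of the spine the node formed by its image and its value. Suppose the induction hypothesis applies to the subtrees hanging off a non-final spine vertex. Then its node has a step to the next node. The node of a leaf that is not open is a target. In finite mode, this proves the claim.

In infinite mode, the induction hypothesis applies to every hanging subtree whose root has depth at most $d$. If the spine has fewer than $d$ edges, its leaf is not open, and we obtain a path to a target. Otherwise we obtain a path of $d$ steps, which must repeat a node. In both cases the first node is good. This proves the claim.

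If $q_0\in\mathit{low}(s)$, then a sufficiently deep finite unfolding from $s$, with no open leaves, is a witness. If $\sigma=\nu$ and $q_0\in\mathit{val}(s)$, unfold to depth $k_0d$ and mark the vertices at that depth open. This is a witness, because every value is contained in $\top$.

In either case, delete leaves until the witness is minimal. By Lemma 7 its rank is at most $k_0$. The claim gives $q_0\in U_{k_0}(s)$. ∎

**Lemma 9.** *If a $\nu$-property has neither kind of gadget, then $q_0\in\mathit{val}(s)$ iff $q_0\in\mathit{low}(s)$, in every system.*

*Proof.* We show by induction on $k$ that $U_k(s)\preceq\mathit{low}(s)$ in infinite mode. Theorem 8, with the identity term in the definition of $\preceq$, then gives the nontrivial implication.

The case $k=0$ is clear. For $k\ge1$, the induction hypothesis gives $O_k(s)\preceq\bigcup_{(s,s')\in E}\mathit{low}(s')$. So every target $(s,h)$ has $h\preceq\mathit{low}(s)$. Moreover, for $(s,s')\in E$ and $z\in H$,
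$$z\preceq\mathit{low}(s')\implies f_{\ell(s)}(O_k(s)\cup z)\preceq\mathit{low}(s).\tag{3}$$
Thus the relation $h\preceq\mathit{low}(s)$ propagates backwards along steps. It remains to establish it for a node $(s,h)$ on a cycle.

Compose the maps $z\mapsto f_{\ell(u)}(O_k(u)\cup z)$ over the states $u$ of the cycle, with $s$ outermost. This gives a unary term $p$ with $h\subseteq p(h)$. Since $p$ is not a cycle gadget,
$$h\subseteq\operatorname{gfp}p\preceq\operatorname{lfp}p.$$
Now $\operatorname{lfp}p=p^j(\emptyset)$ for some $j$. Applying (3) around the cycle $j$ times gives $p^j(\emptyset)\preceq\mathit{low}(s)$. So every good node $(s,h)$ has $h\preceq\mathit{low}(s)$, and taking unions completes the induction. ∎

## 6 The Trichotomy

### 6.1 Substituting gadgets into a system

Let $G$ be a system, possibly coloured. An *expansion* of $G$ replaces each state by a fixed *block* of at most $m$ states. A block has designated *roots*, and designated *exits* for each colour. A transition $v\to u$ of colour $\gamma$ becomes the set of all transitions from the $\gamma$-exits of $v$'s block to the roots of $u$'s block. An expansion may also have a fixed *top part*, with fixed transitions into the blocks and none coming from them.

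**Lemma 10.** *A call with $K$ monitor states on an expansion can be answered using one call with $mK$ monitor states on $G$.*

*Proof.* Call a step *fixed* if its transition does not come from $G$. Identify the nodes in the block of $v$ with a subset of $\{v\}\times[mK]$.

Consider a backward call $(\rho,T)$. In the call on $G$, permit a step from $z$ to $z'$ along a transition of colour $\gamma$ if both of the following hold:

- $z'$ lies at a root;
- $z$ reaches, by zero or more fixed steps, a node at a $\gamma$-exit that $\rho$ relates to $z'$.

Take as targets the block nodes that reach $T$ by zero or more fixed steps. The answer is the set of block nodes that reach $T$ using at least one transition coming from $G$. Paths of fixed steps are known. So this determines the original answer on the blocks, and then on the top part.

For a forward call, reverse the construction. The targets are now the block nodes reached from $T$ by zero or more fixed steps, which accounts for the top part. ∎

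Terms give blocks as follows. The constant $\emptyset$ and the variables contribute no states. The constant $\top$ contributes a copy of the complete system, all of whose states are roots. Union is disjoint union. The term $f_a(t)$ has a single new root, labelled $a$, with transitions to the roots of $t$. This new state is an exit of colour $i$ if the variable $z_i$ occurs in $t$ outside every $f$.

Suppose every variable of a term occurs under some $f$. By (1), the union of the values at its roots is then the term applied to the unions of the values attached to its exits. We call this the *value of the block*.

### 6.2 The main theorem

**Theorem 11.** *Fix an existential $\mu$-property or $\nu$-property. The following bounds hold for solving it on systems with $N$ states. The constants depend only on the property.*

1. *If it has neither kind of gadget, then a deterministic algorithm solves it with $O(1)$ calls and at most $2^{|Q|}$ monitor states.*
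2. *If it has a cycle gadget but no conjunction gadget, then a randomized algorithm solves it with $O(\log N)$ calls and at most $2^{|Q|}$ monitor states. Every $(r,K)$-algorithm for it has $r=\Omega(\log N/\log(K+1))$.*
3. *If it has a conjunction gadget, then every $(r,K)$-algorithm for it has $Kr^3=\Omega(N)$.*

*It is decidable which case holds.*

*Proof. Upper bounds.* In case 1, run Algorithm 2 in finite mode. It is correct by Theorem 8 and, for $\sigma=\nu$, Lemma 9. In case 2, run it in infinite mode, using Theorem 2(1) with $\delta=1/(3k_0)$.

*Lower bound in case 2.* Let $p$ be a cycle gadget. Choose a unary term $c$ with $q_0\in c(\operatorname{gfp}p)$ and $q_0\notin c(\operatorname{lfp}p)$. Given an uncoloured system $G$, replace every state by the block of $p$. Let $Z$ be the union of the values of all blocks.

If $G$ is acyclic, induction from its sinks gives $Z\subseteq\operatorname{lfp}p$. Suppose instead that $G$ has a cycle. Give the states in the blocks on this cycle the values they take when the variable is $\operatorname{gfp}p$, and give all other states $\emptyset$. This is a post-fixpoint, so $Z\supseteq\operatorname{gfp}p$. Hence $G$ has a cycle iff $q_0\in c(Z)$.

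Use $c$ as the top part, with its exits attached to the roots of all blocks. The solution of the property determines whether $q_0\in c(Z)$. It suffices to examine the roots of $c$, and also the roots of the blocks if the variable occurs in $c$ outside every $f$. The expansion increases the number of states by only a constant factor. Lemma 10 and Theorem 3 give the bound.

*Lower bound in case 3.* Let $(x,y,p)$ be a conjunction gadget. Choose a unary term $c$ with $q_0\in c(y)\setminus c(x)$. No variable of $p$ occurs outside every $f$, because $p(x,y)=p(y,x)=x$ does not contain $y$.

Take an acyclic coloured system as in Theorem 5. Replace its goal by a term with value $y$, and every other state by the term $p(x\cup z_1,x\cup z_2)$. Use $z_1$ for red and $z_2$ for blue. By induction from the sinks, a block has value $y$ if its state is winning, and value $x$ otherwise.

Attach $c(x\cup z)$ as a top part to the blocks of the given set of states. As before, the solution of the property determines whether this set contains a winning state. Lemma 10 and Theorem 5 give the bound.

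*Decidability.* The value $\top$ is computed on a finite system. The set $H$, and the unary and binary functions on $2^Q$ defined by terms, are finite sets that can be computed by saturation. They determine $\preceq$ and the existence of both kinds of gadget. ∎

### 6.3 Consequences and limitations

**Corollary 12.** *Every fixed CTL property can be solved by a randomized algorithm with $O(\log N)$ plain calls. In contrast, an $(r,K)$-algorithm needs $Kr^3=\Omega(N)$ for each of the following problems, even on acyclic systems:*

- *the least-fixpoint game property of Section 1.1;*
- *two-player reachability games;*
- *almost-sure reachability in Markov decision processes.*

*Proof.* For CTL, evaluate the subformulas from the bottom up, as in [1]. Each **EX** or **EU** takes one plain call, and each **EG** uses Theorem 2(1).

For the lower bounds, expand each non-goal state in Theorem 5 into a root with two successors, one red exit and one blue exit. Make the root a fork, an opponent's state or a probabilistic state, respectively. The player chooses at the exits, and loses if stuck. A root then succeeds exactly when the original state is winning. Apply Lemma 10. ∎

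The lower bounds concern the model of Definition 2.1. They do not apply to a checker that examines the formulas defining the transitions. They also do not cover derived systems that jump between states or reverse direction within one call. The hard systems have large out-degree.

We have not classified properties that mix the two kinds of fixpoint, or that mix **EX** with **AX**. In case 3 with constant $K$, the exact number of calls remains open between $\Omega(N^{1/3})$ and $O(N)$.

## 7 Related Work

Our starting point is the approach of Acharya, Vasanta Lakshmi and Komondoor [1]. They prove correctness and sufficient conditions for termination on infinite counter systems, but give no lower bounds on the number of queries. Other reductions of liveness to reachability include the translation of Biere, Artho and Schuppan [2], FAIR [4] and $k$-liveness [5]. FAIR also uses the fact that no cycle crosses the boundary of an inductive set.

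The closest classification is that of Lutz and Sabellek [3]. They show that ontology-mediated queries in the description logic $\mathcal{EL}$ are in $\mathrm{AC}^0$, NL-complete or P-complete. Their atomic queries essentially correspond to our $\mu$-properties. The alternative between bounded branching of minimal witnesses and a conjunction gadget is their idea. Their P-hardness result does not bound the number of calls of a computationally unrestricted checker. Our classification gives unconditional bounds. It also covers greatest fixpoints, which produce the logarithmic case. The finite mode of Algorithm 2 is a form of Newton iteration, whose connection to Strahler numbers is due to Esparza, Kiefer and Luttenberger [6].

The closest lower bounds are those of Chatterjee, Dvořák, Henzinger and Loitzenbauer [7]. They count one-step operations on an unmodified system, and show that **EG** already needs $\Omega(N)$ of them. Their bounds do not carry over to our model, where **EG** takes logarithmically many calls. Linear orders with a reversed transition appear in their proofs, with the order known to the algorithm. Counting adjacent pairs of a random order is familiar from lower bounds for element distinctness [8]. The exponent $1/r$ in Theorem 3 parallels that for sorting in rounds [9].

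Hiding a pointer as the unique intersection of two sets comes from the hidden-pointer chasing problem of Assadi, Chen and Khanna [10]. Their lower bounds limit the number of rounds of communication, whereas a single reachability call can cross all layers of the system. The decomposition of an answer into two single-colour answers in Theorem 5 is what handles this additional power.

The algorithms of Theorem 2 belong to the random-pivot tradition for strongly connected components. Schudy [11] uses $O(\log^2N)$ reachability queries. Blelloch, Gu, Shun and Sun [12] use logarithmically many rounds of parallel searches. Ghosh and Janfaza [13] sample at geometrically increasing rates, and obtain a logarithmic overhead over reachability in the streaming model. We include proofs because we need the bounds for our particular notion of a call.

## Appendix A: Proof of Theorem 2

Call a state *terminating* if it reaches no cycle. Every state reachable from a terminating state is terminating. Neither algorithm below discards a transition that lies on a cycle.

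For a terminating state $s$, let $W$ be the set of states currently reachable from it, including $s$. List $W$ in topological order, so that $s$ comes first. Both parts use the following observation.

> $(*)$ Suppose a sample $S$ meets $W$ only in its $i$th element. After the transitions leaving $\mathit{pre}^*(S)$ are discarded, $s$ reaches at most $i$ states.

Indeed, $s$ lies in $\mathit{pre}^*(S)$. So every state that remains reachable from $s$ must reach that element.

**Part 1.** States on cycles always belong to $D$. It suffices to show that each terminating state $s$ has $W=\{s\}$ at the end, except with probability $\delta/N$.

The endpoints of a remaining transition have received the same updates in every round. So $\lambda$ is constant on $W$. Consider a round that begins with $w=|W|\ge2$. Put $q=2^{-\lambda(s)}$ and $\theta=\log(qw)$, and let $\lambda'$ be the updated value of $\lambda(s)$.

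Call the round *successful* if $S\cap W$ is a single state among the first $\lceil w/2\rceil$. By $(*)$, a successful round reduces $|W|$ to at most $2w/3$. With $b=2^{12}$, define
$$Y=|\log w-\lambda'|-|\theta|-b\cdot\mathbf 1[\text{the round is successful}].$$
Then $-b-1\le Y\le1$. Conditional on the earlier rounds, $\mathbb E[Y]\le-1/2$, as the following three cases show.

- If $\theta\ge2$, then $s\in B$ with probability at least $1-e^{-4}$. In that event $Y\le-1$.
- If $\theta\le-2$, then $\lambda(s)\ge2$, and $s\notin B$ with probability at least $3/4$. In that event $Y\le-1$.
- Otherwise $1/4<qw<4$. Since $q\le1/2$, we have $1-q\ge4^{-q}$. The round is therefore successful with probability at least $(w/2)\,q\,(1-q)^w\ge2^{-11}$. Hence $\mathbb E[Y]\le-1$.

Consider the nonnegative potential $\Psi=(2b+1)\log w+|\theta|$, whose initial value is $O(\log N)$. Reducing $w$ to $w'$ lowers the first summand by $(2b+1)\log(w/w')$, and raises the second by at most $\log(w/w')$. Since $\log(3/2)>1/2$, the change in $\Psi$ during a round is at most $Y$.

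Once $w=1$, set $Y=-1$ in all later rounds. If $w\ge2$ after $n$ rounds, then the $n$ values of $Y$ sum to at least $-O(\log N)$. By the Azuma–Hoeffding inequality, this has probability $e^{-\Omega(n)}$ once $n$ exceeds a sufficiently large multiple of $\log N$. Thus $n=O(\log(N/\delta))$ rounds suffice.

**Part 2.** Put $\kappa=\lceil N^{1/r}\rceil$, $w_j=\kappa^{r-j}$ and $K=\lceil4\kappa\ln(rN/\delta)\rceil$.

In round $j=1,\dots,r$, choose $K$ independent samples. Each contains every state independently with probability $1/(2w_{j-1})$. One call finds, for each sample $S$, the states that reach $S$ in one or more remaining transitions. Discard every transition that leaves any of the sets $\mathit{pre}^*(S)$.

Fix a terminating state $s$, and suppose that $|W|\le w_{j-1}$ before round $j$. This holds for $j=1$. For any given element of $W$, a sample meets $W$ in exactly that element with probability at least $1/(4w_{j-1})$.

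If $|W|\ge w_j$, a sample therefore isolates one of the first $w_j$ elements with probability at least $1/(4\kappa)$. Some sample does so, except with probability $\delta/(rN)$. By $(*)$, we then have $|W|\le w_j$ after the round. If $|W|<w_j$, this bound already holds.

In the last round $w_r=1$, so the isolated element is $s$ itself. Call a state *cleared* if it belongs to a last-round sample that it cannot reach in one or more steps. With probability at least $1-\delta$, all terminating states are cleared. A state on a cycle is never cleared.

Hence a cycle exists iff some state is not cleared. The states that reach a cycle are those that reach an uncleared state in the original system, and one plain call finds them. ∎
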